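# Stein Point Markov Chain Monte Carlo with Chains of Fixed Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stein Point Markov chain Monte Carlo (SP-MCMC) approximates a probability measure by $n$ points, each chosen from a Markov chain path of length $m$. The known bound on its mean-square kernel Stein discrepancy has order $\log(n\wedge m)/(n\wedge m)$, which does not vanish when $m$ is fixed. We prove that the unmodified algorithm, with Metropolis-adjusted Langevin chains restarted at the last selected point, attains order $1/n$ for every fixed $m$ above an explicit threshold. The number of target evaluations required falls from order $n^2$ to order $n$, the logarithm disappears, and the hypotheses are weaker. Averaged over the sample size, the same points beat the Monte Carlo rate on compact classes of integrands. For general $V$-uniformly ergodic chains, we replace the polynomial dependence on $m$ by an exponential one and show that an exponential term is unavoidable.

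## 1 Introduction

Let $P$ be a probability measure with a positive density $p$ on an open set $\mathcal X\subseteq\mathbb R^d$, where $p$ is known up to a constant and $\nabla\log p$ can be evaluated. The problem is to find points $x_1,\dots,x_n$ whose uniformly weighted empirical measure is close to $P$, using few evaluations of the target. Several methods do this by reducing a kernel Stein discrepancy (KSD).

- **Stein Points.** Chen et al. (2018) add one point at a time by global minimisation of the KSD. The squared KSD is $O(\log(n)/n)$, but each step is a non-convex problem.
- **SP-MCMC.** Chen et al. (2019) minimise over a Markov chain path of length $m$ instead. For the Metropolis-adjusted Langevin algorithm (MALA), their bound recovers the order $\log(n)/n$ when $m=n$, at a cost of $n^2$ evaluations. Their experiments keep $m$ fixed. Hawkins et al. (2022) add a pruning step and, reusing the same estimate of the sampling error, obtain at best the same order.
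- **Stein Thinning.** Riabiz et al. (2022) and Teymur et al. (2021) select points from a stored MCMC output, so that the selection does not affect the chain. They obtain the Monte Carlo rate up to logarithms. Teymur et al. give the growing search effort in SP-MCMC as a motivation.
- **Stein Kernel Thinning.** Li et al. (2024) compress $n^2$ MCMC states to $n$ equally weighted points with KSD of order $1/n$ up to logarithms. This is nearly optimal per point, and is the Monte Carlo rate per evaluation. They also beat the Monte Carlo rate with optimally weighted independent samples.

This paper determines how long the chains in SP-MCMC need to be. The contributions are as follows.

- For $V$-uniformly ergodic chains, the effect of a finite $m$ decays exponentially in $m$ (Theorem 1). A lower bound shows that, in this generality, $m$ must grow like $\log n$ to give the rate $1/n$ (Theorem 2).
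- Our main result is that a **fixed** $m$ suffices under a drift condition and a minorisation condition (Theorem 3). The mean-square KSD is $O(1/n)$ for the restart criterion `LAST`. For `INFL` it is within a small power of $n$ of this rate.
- MALA satisfies these conditions for the whole class of targets treated by Chen et al. (2019), without their inward convergence hypothesis (Theorem 4).
- With `LAST` and fixed $m$, the integration error averaged over the sample size is $o(n^{-1/2})$ on compact classes, and $O(1/n)$ on an explicit smooth class (Theorem 5).

Section 2 fixes notation and Section 3 recalls the algorithm. Section 4 states the results and Section 5 discusses their limits. All proofs are in Appendix A.

## 2 Background

### 2.1 Discrepancy and Stein's Method

For a class $\mathcal F$ of integrands, write
$$D_{\mathcal F}(n)=\sup_{\varphi\in\mathcal F}\Big|\frac1n\sum_{i=1}^n\varphi(x_i)-\int\varphi\,dP\Big|.$$
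Let $b=\nabla\log p$ and $\mathcal Ag=\nabla\cdot g+\langle b,g\rangle$. Let $k$ be a differentiable kernel with reproducing kernel Hilbert space (RKHS) $\mathcal K$. Then $\mathcal A$ maps the unit ball of $\mathcal K^d$ onto the unit ball of the RKHS $\mathcal K_0$ with kernel
$$k_0(x,y)=\nabla_x\cdot\nabla_yk+\langle\nabla_xk,b(y)\rangle+\langle\nabla_yk,b(x)\rangle+k\,\langle b(x),b(y)\rangle \tag{1}$$
(Oates et al., 2017). Except where stated, we do not need the form (1). We assume throughout that $k_0$ is a measurable reproducing kernel and that, with $\kappa(x)=k_0(x,x)$,
$$\bar\kappa:=\int\kappa\,dP<\infty,\qquad \int k_0(x,\cdot)\,dP(x)\equiv0. \tag{2}$$
The KSD of the first $n$ points is
$$D_n=\frac1n\Big(\sum_{i,j=1}^nk_0(x_i,x_j)\Big)^{1/2}.$$

Let $\mathcal P$ be the class of targets on $\mathbb R^d$ for which there are $L,\mu,R_0>0$ such that $b$ is $L$-Lipschitz and
$$\langle b(x)-b(y),x-y\rangle\le-\mu|x-y|^2\quad\text{whenever }|x-y|\ge R_0. \tag{3}$$
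These are the distantly dissipative targets with Lipschitz score.

The inverse multiquadric (IMQ) kernel is $k(x,y)=(1+|\Lambda^{-1/2}(x-y)|^2)^\beta$, with $\Lambda\succ0$ and $\beta\in(-1,0)$. For this kernel and $P\in\mathcal P$, the convergence $D_n\to0$ implies weak convergence of the empirical measures to $P$ (Gorham and Mackey, 2017, Thm. 8; Chen et al., 2019, Thm. 4).

### 2.2 Markov Kernels

For $V:\mathcal X\to[1,\infty)$ and a signed measure $\nu$, let $\|\nu\|_V=\int V\,d|\nu|$. A Markov kernel $Q$ is *$V$-uniformly ergodic* if there are $R<\infty$ and $\rho\in(0,1)$ with
$$\|Q^t(x,\cdot)-P\|_V\le RV(x)\rho^t\qquad(x\in\mathcal X,\ t\ge1).$$
We use the following *drift criterion* (Meyn and Tweedie, 2009, Lemma 15.2.8 and Thm. 16.0.1). An irreducible, aperiodic, $P$-invariant kernel is $V$-uniformly ergodic if the sublevel sets of $V$ are small and $QV\le\lambda V+c$ for some $\lambda<1$ and $c<\infty$.

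MALA with step size $h$ is the Metropolis–Hastings kernel with proposal $\mathcal N(x+\frac h2b(x),hI)$.

## 3 Methodology

We study the algorithm of Chen et al. (2019) without modification. Fix $x_1\in\mathcal X$, a Markov kernel $Q$ and lengths $m_j\ge2$. For $j=2,3,\dots$:

1. Choose a starting state $s_j\in\{x_1,\dots,x_{j-1}\}$ by a criterion `crit`.
2. Simulate a path $Y_{j,1}=s_j,\,Y_{j,2},\dots,Y_{j,m_j}$ from $Q$.
3. Let $x_j$ be a state on this path that minimises the KSD of $x_1,\dots,x_j$.

Ties are broken by any measurable rule. The criterion `LAST` takes $s_j=x_{j-1}$, and `RAND` picks an earlier point uniformly. The criterion `INFL` picks the point whose deletion would leave the largest KSD, with $s_2=x_1$.

Theorem 2 of Chen et al. (2019) treats reversible $V$-uniformly ergodic kernels. Their Theorem 3 specialises it to $P\in\mathcal P$, a base kernel with bounded derivatives, and MALA with a small step size. Assuming that MALA is *inwardly convergent* (Roberts and Tweedie, 1996), it states
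$$\mathbb E[D_n^2]\le\frac Cn\sum_{i=1}^n\frac{\log(n\wedge m_i)}{n\wedge m_i}. \tag{4}$$

**Remark 1 (The starting state is a candidate).** The convention $Y_{j,1}=s_j$ is that of Section 5 of Chen et al. (2019). It allows a point to be selected repeatedly, which is essential to our main result.

**Remark 2 (Cost).** As in that paper, cost means the number of evaluations of the unnormalised density and its gradient. It is proportional to $\sum_{j\le n}m_j$.

## 4 Theoretical Results

The letter $C$ denotes a finite constant that does not depend on $n$ and may change from line to line. We begin with what ergodicity alone provides.

**Theorem 1 (Exponential Dependence on Chain Length).** *Let $Q$ be $V$-uniformly ergodic, with $\kappa\le cV$ for some $c<\infty$. For every criterion,*
$$\mathbb E[D_n^2]\le\frac Cn\Big(1+\sum_{j=2}^n\rho^{m_j}\,\mathbb E[V(s_j)]\Big), \tag{5}$$
*where $C$ depends only on $c,R,\rho,\bar\kappa$ and $\kappa(x_1)$. If also $V\le c(1+\kappa)$ and $\sum_jj^2\rho^{m_j}<\infty$, then $\mathbb E[D_n^2]=O(1/n)$.*

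The proof is in Appendix A.1. The last condition holds once $m_j\ge4\log j/\log(1/\rho)$.

Unlike Theorem 2 of Chen et al. (2019), this result needs neither reversibility nor an exponential moment of $\kappa$. It does assume $\kappa\le cV$, and (5) keeps track of where the chains start. The exponential term cannot be removed, as we show in Appendix A.2.

**Theorem 2 (Lower Bound).** *There are a target on $\mathbb R$, a reversible $V$-uniformly ergodic kernel $Q$ and a bounded kernel $k_0$ satisfying (2) with the following property. If $x_1=0$ and $m_j\le m$ for all $j\le n$, then for every criterion, almost surely,*
$$D_n^2\ge e^{-40m}.$$

In this example no fixed length is consistent, and the rate $1/n$ requires lengths of order $\log n$. By (5), such lengths suffice when every chain starts at $x_1$.

A result for fixed $m$ therefore needs more than ergodicity. We assume that there are a function $U:\mathcal X\to[1,\infty)$, an integer $m_0\ge2$, and constants $\alpha\in(0,\frac13]$, $\lambda\in(0,1)$, $c<\infty$ such that, for all $x$:

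- **(A1)** $\displaystyle\int_{y\ne x}\big(U(y)-\lambda U(x)\big)^+\,Q(x,dy)\le c$;
- **(A2)** $Q^{m_0-1}(x,dy)\ge c^{-1}\max\{U(x),U(y)\}^{-\alpha}\,P(dy)$;
- **(A3)** $\kappa(x)\le c\,U(x)^\alpha$.

Condition (A1) says that $U$ contracts whenever the chain moves, up to an error of bounded mean. Condition (A2) allows the chain to undersample the tails, but only by a small power of $U$.

**Theorem 3 (Fixed-Length SP-MCMC Convergence).** *Assume (A1)–(A3), and let $(m_j)$ be bounded with $m_j\ge m_0$. For `LAST`, put $B_n=n$. For `INFL`, put $B_n=n^{1+3\alpha}$, or $B_n=n$ if $U$ is bounded. Then*
$$\mathbb E\Big[\max_{j\le n}j^2D_j^2\Big]\le CB_n,\qquad \sum_{j=1}^n\mathbb E\Big\|\sum_{i=1}^jk_0(x_i,\cdot)\Big\|_{L^1(P)}\le CB_n. \tag{6}$$
*In particular, $\mathbb E[D_n^2]\le C/n$ for `LAST`.*

The proof, in Appendix A.3, does not use $P$-invariance of $Q$. The analysis behind (4) asks each path to approximate $P$ on its own, which forces $m\to\infty$. Ours uses the memory in the restart. A very favourable candidate may be found only rarely, but once found it remains available until its advantage is used up. The total gain is then superlinear in that advantage, and this compensates for the undersampling allowed by (A2).

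Markov's inequality and the Borel–Cantelli lemma along $n=2^i$ turn (6) into the almost sure bound $D_n^2=O(B_nn^{-2}\log^2n)$. In the simplest case, $k_0$ is bounded and $Q(x,\cdot)\ge\epsilon P$ for some $\epsilon>0$. Then $U\equiv1$ and $m_0=2$ are admissible, so one Markov step per point suffices. MALA is treated in Appendix A.4.

**Theorem 4 (Fixed-Length SP-MALA Convergence).** *Let $P\in\mathcal P$, let $\kappa$ grow at most polynomially, and let $Q$ be MALA with $0<h<4\mu/L^2$. For $\varepsilon\in(0,1]$, put*
$$\gamma=h\mu-\frac{h^2L^2}4,\qquad m_*(\varepsilon)=2+2\Big\lceil\frac2\gamma\log\frac{384}{\varepsilon\gamma^2}\Big\rceil .$$
*Then (A1)–(A3) hold with $\alpha=\varepsilon/3$ and $m_0=m_*(\varepsilon)$. Moreover:*

*(a) For `LAST` and any fixed length $m\ge m_*(1)$, we have $\mathbb E[D_n^2]\le C/n$.*

*(b) For `INFL` and any fixed length $m\ge m_*(\varepsilon)$, we have $\mathbb E[D_n^2]\le Cn^{-1+\varepsilon}$.*

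*(c) For every criterion and $m_j=2+\lceil C_0\log j\rceil$, with $C_0$ a sufficiently large constant, we have $\mathbb E[D_n^2]\le C/n$.*

The kernels allowed in (4) have $\kappa(x)=O(1+|x|^2)$, so they are all covered. With the IMQ kernel, part (a), and part (b) with $\varepsilon<1$, give almost sure weak convergence to $P$.

The threshold $m_*$ depends only on $\gamma$ and $\varepsilon$. In particular, a single chain need not be long enough to mix between the modes of $P$. The dimension and the separation of the modes enter through $C$.

The criterion does matter when $m$ is fixed. Suppose every chain starts at a point $x_1$ where MALA rejects with positive probability. Then a positive fraction of the paths never move, and the empirical measure keeps an atom at $x_1$.

Finally, the second bound in (6) gives errors below the Monte Carlo rate. The next two statements are proved in Appendix A.5.

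**Theorem 5 (Faster than Monte Carlo).** *Assume the hypotheses of Theorem 3 with `LAST`, and let $k_0$ be continuous. Let $N$ be uniform on $\{n+1,\dots,2n\}$ and independent of the algorithm.*

*(a) For $\mathcal F_1=\{\int k_0(y,\cdot)u(y)\,dP(y):|u|\le1\}$, we have $\mathbb E[D_{\mathcal F_1}(N)]\le C/n$.*

*(b) For every relatively compact $\mathcal F\subset\mathcal K_0$, we have $\mathbb E[D_{\mathcal F}(N)]=o(n^{-1/2})$.*

Part (b) resembles the super-convergence of stationary points of the maximum mean discrepancy found by Z. Chen et al. (2026). Like their proof, ours approximates the integrand from a dense subspace on which the error is small. Here it shows that a standard KSD can be driven below the Monte Carlo rate by running the algorithm with a stronger kernel.

**Corollary 1 (IMQ Discrepancy).** *Let $w(x)=(1+|x|^2)^{d/2}$. Let $\Phi$ be a Matérn kernel whose RKHS is the Sobolev space $H^s(\mathbb R^d)$, for an integer $s>d/2+1$. Run SP-MCMC as in Theorem 4(a), with base kernel $k(x,y)=w(x)\Phi(x-y)w(y)$ in (1). Then, for every IMQ kernel, the corresponding KSD of $x_1,\dots,x_N$ has expectation $o(n^{-1/2})$.*

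These points are equally weighted and cost $O(n)$ evaluations. For independent draws from $P$, the central limit theorem shows that the same expectation has exact order $n^{-1/2}$.

## 5 Conclusion

With MALA and `LAST`, chains of fixed length give a better guarantee for SP-MCMC than was previously known with chains of length $n$. Under $V$-uniform ergodicity alone, logarithmic lengths can be necessary.

The results have several limits. The threshold $m_*$ is not optimised and exceeds the lengths 5 to 20 used in the experiments of Chen et al. (2019). We give no fixed-length result for `RAND` or for random walk Metropolis on $\mathbb R^d$, and we do not know whether the factor $n^\varepsilon$ for `INFL` is needed. Theorem 5 averages over the sample size and does not assert that $D_n$ itself is $o(n^{-1/2})$.

## References

Aldous, D. and Diaconis, P. (1987). Strong uniform times and finite random walks. *Adv. Appl. Math.* 8.

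Barron, A. R. (1993). Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inf. Theory* 39.

Chen, W. Y., Mackey, L., Gorham, J., Briol, F.-X. and Oates, C. J. (2018). Stein points. *ICML*.

Chen, W. Y., Barp, A., Briol, F.-X., Gorham, J., Girolami, M., Mackey, L. and Oates, C. J. (2019). Stein point Markov chain Monte Carlo. *ICML*; arXiv:1905.03673.

Chen, Z., Karvonen, T., Kanagawa, H., Briol, F.-X. and Oates, C. J. (2026). Stationary MMD points. *ICML*; arXiv:2505.20754.

Durmus, A. and Moulines, É. (2022). On the geometric convergence for MALA under verifiable conditions. arXiv:2201.01951.

Gorham, J. and Mackey, L. (2017). Measuring sample quality with kernels. *ICML*.

Hawkins, C., Koppel, A. and Zhang, Z. (2022). Online, informative MCMC thinning with kernelized Stein discrepancy. arXiv:2201.07130.

Li, L., Dwivedi, R. and Mackey, L. (2024). Debiased distribution compression. *ICML*; arXiv:2404.12290.

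Meyn, S. and Tweedie, R. L. (2009). *Markov Chains and Stochastic Stability*, 2nd ed. Cambridge University Press.

Oates, C. J., Girolami, M. and Chopin, N. (2017). Control functionals for Monte Carlo integration. *J. R. Stat. Soc. B* 79.

Riabiz, M., Chen, W. Y., Cockayne, J., Swietach, P., Niederer, S. A., Mackey, L. and Oates, C. J. (2022). Optimal thinning of MCMC output. *J. R. Stat. Soc. B* 84.

Roberts, G. O. and Tweedie, R. L. (1996). Exponential convergence of Langevin distributions and their discrete approximations. *Bernoulli* 2.

Teymur, O., Gorham, J., Riabiz, M. and Oates, C. J. (2021). Optimal quantisation of probability measures using maximum mean discrepancy. *AISTATS*.

## A Supplementary Material

The following notation is used in all the proofs, with $f_0=0$:
$$f_j=\sum_{i\le j}k_0(x_i,\cdot),\qquad a_j=\|f_j\|_{\mathcal K_0}^2=j^2D_j^2,\qquad g_j=2f_{j-1}+\kappa,\qquad\Delta_j=a_j-a_{j-1}.$$
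Adding a point $y$ at step $j$ increases $a_{j-1}$ by $g_j(y)$. Hence $\Delta_1=\kappa(x_1)$ and, for $j\ge2$,
$$\Delta_j=g_j(x_j)=\min_{l\le m_j}g_j(Y_{j,l}),\qquad\int g_j\,dP=\bar\kappa,\qquad|f_{j-1}|\le\sqrt{a_{j-1}\kappa}. \tag{7}$$
We write $\mathbb E_j$ for expectation conditional on $s_j$ and on everything generated before step $j$.

### A.1 Proof of Theorem 1

We compare the greedy choice with one random candidate, as in classical greedy approximation (Barron, 1993).

Let $\nu_j=Q^{m_j-1}(s_j,\cdot)-P$ and $\eta_j=cR\rho^{m_j-1}V(s_j)$. We may assume that $e_j=\mathbb E\eta_j$ is finite for $2\le j\le n$. We have $\int\kappa\,d|\nu_j|\le\eta_j$. Since $|\nu_j|$ has mass at most $2$, also $\int\sqrt\kappa\,d|\nu_j|\le\sqrt{2\eta_j}$. By (7),
$$\mathbb E_j\Delta_j\le\mathbb E_jg_j(Y_{j,m_j})\le\bar\kappa+\eta_j+2\sqrt{2\eta_ja_{j-1}}.$$
Therefore
$$\mathbb Ea_j\le\mathbb Ea_{j-1}+\bar\kappa+e_j+2\sqrt{2e_j\,\mathbb Ea_{j-1}},$$
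and $a^*=\max_{j\le n}\mathbb Ea_j$ is finite. Summing over $j$ gives
$$a^*\le\kappa(x_1)+n\bar\kappa+\sum_je_j+2\sqrt{a^*}\sum_j\sqrt{2e_j}.$$
The last term is at most $a^*/2+4n\sum_je_j$. Thus $a^*\le2\kappa(x_1)+2n\bar\kappa+10n\sum_je_j$, which proves (5).

For the second claim, note that $\kappa(x_i)=\|f_i-f_{i-1}\|^2_{\mathcal K_0}\le2a_i+2a_{i-1}$. Hence $V(s_j)\le c(1+2\sum_{i<j}a_i)$. With $u_n=1+\max_{j\le n}\mathbb Ea_j/j$, this gives $\mathbb EV(s_j)\le Cj^2u_{j-1}$. By (5),
$$u_n\le C\Big(1+\sum_{j=2}^nj^2\rho^{m_j}u_{j-1}\Big).$$
The discrete Gronwall inequality shows that $(u_n)$ is bounded. ∎

### A.2 Proof of Theorem 2

**The chain.** Take $p(x)=\frac12e^{-|x|}$ and $V(x)=e^{|x|/2}$. Let $Q$ be random walk Metropolis with increments uniform on $[-1,1]$. For $|x|\ge1$,
$$\frac{QV(x)}{V(x)}=\frac12\int_0^1\big(1+2e^{-u/2}-e^{-u}\big)du=1-\frac12\int_0^1(1-e^{-u/2})^2du<1,$$
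and $QV$ is bounded on $[-1,1]$. Also $Q(x,dy)\ge(2e)^{-1}\mathbb 1\{|y-x|\le1\}\,dy$, so $Q$ is irreducible and aperiodic and bounded sets are small. The drift criterion applies.

**The kernel.** For $r\ge1$, let $L_r=4^r$ and $p_r=P(|x|>2L_r)=e^{-2L_r}$. Put $\tau_r=\frac12(e^{L_r}-1)^{-1}$ and
$$\psi_r(x)=\frac{p_r}2+\tau_r\mathbb 1\{L_r<|x|\le2L_r\}-\mathbb 1\{|x|>2L_r\}.$$
Then $|\psi_r|\le1$ and $\int\psi_r\,dP=\frac{p_r}2+\frac{p_r}2-p_r=0$. So
$$k_0(x,y)=\sum_{r\ge1}4^{-r}\psi_r(x)\psi_r(y)$$
is a bounded kernel satisfying (2).

**The points are trapped.** Let $r\ge1$ be the least integer with $L_r\ge2m$, so that $L_r\le8m$. We show by induction that $|x_j|\le L_r$ for $j\le n$.

Suppose this holds before step $j$, and let $y$ be a candidate with $|y|>L_r$. Since $|s_j|\le L_r$ and $|y-s_j|<L_r/2$, both $|y|$ and $|s_j|$ lie in $(L_r/2,2L_r]$. Every $\psi_{r'}$ with $r'\ne r$ is constant on this range. On the other hand, $\psi_r(y)>\psi_r(s_j)>0$ and $\sum_{i<j}\psi_r(x_i)>0$. Hence $g_j(y)>g_j(s_j)$, and $y$ is not selected.

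It follows that $\psi_r(x_j)=p_r/2$ for all $j\le n$. Therefore
$$D_n^2\ge4^{-r}\frac{p_r^2}4=\frac{e^{-4L_r}}{4L_r}\ge e^{-5L_r}\ge e^{-40m}.\qquad∎$$

### A.3 Proof of Theorem 3

Fix $n\ge2$. Unless indicated otherwise, sums over $j$ run from $2$ to $n$. Define
$$\ell_j=g_j(s_j),\qquad I_j=\ell_j-\Delta_j,\qquad\kappa_j=\kappa(s_j),\qquad M_j=\max_{l\le m_j}U(Y_{j,l}).$$
The quantity $I_j$ is the improvement that the path offers over repeating its starting state. It is nonnegative because $s_j$ is a candidate. Put
$$T=\sum_{j=1}^n|\Delta_j|,\qquad B=B_n,\qquad A=B+\mathbb ET,$$
so that $n\le B\le A$ and $\max_{j\le n}a_j\le T$. We shall prove that $A\le CB+C\sqrt{AB}$. The first lemma controls excursions into the tails.

**Lemma 1.** *We have $A<\infty$ and*
$$\mathbb E\sum_jM_j^{3\alpha}\mathbb 1\{I_j>0\}\le CB,\qquad\mathbb E\sum_j\kappa_j^2\le C\sqrt{AB},\qquad\mathbb E\,\kappa(x_n)^3\le CB. \tag{8}$$

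*Proof.* Let
$$\xi_j=\sum_{l<m_j}\big(U(Y_{j,l+1})-\lambda U(Y_{j,l})\big)^+\,\mathbb 1\{Y_{j,l+1}\ne Y_{j,l}\},\qquad W=U(x_1)+\sum_j\xi_j.$$
Induction along a path gives
$$M_j\le U(s_j)+\xi_j,\qquad U(Y_{j,l})\le\lambda U(s_j)+\xi_j\ \text{ if }Y_{j,l}\ne s_j. \tag{9}$$
Each $s_j$ is an earlier point, so induction on $j$ and (A1) give
$$\max_jM_j\le W,\qquad\mathbb EW\le U(x_1)+c\sum_jm_j. \tag{10}$$
In particular, $\mathbb EW\le Cn$. By (A3), $\kappa(x_i)\le cW^\alpha$ for $i\le n$. This proves the third bound in (8). It also gives $T\le2\sum_{j=1}^na_j\le2cn^3W$, so $A<\infty$.

*The criterion `INFL`.* The first two sums in (8) are at most $CnW^{3\alpha}$. By Jensen's inequality, this has expectation at most $Cn^{1+3\alpha}$. If $U$ is bounded, both sums are at most $Cn$. Since $B\le\sqrt{AB}$, the bounds follow.

*The criterion `LAST`.* Let $J_j=\mathbb 1\{x_j\ne x_{j-1}\}$. By (9),
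$$U(x_j)\le U(x_{j-1})-(1-\lambda)J_jU(x_{j-1})+\xi_j.$$
Split $x_1,\dots,x_n$ into maximal runs of equal consecutive points, with values $z_r$ and lengths $N_r$. Summing the last inequality gives
$$\sum_rU(z_r)=U(x_n)+\sum_jJ_jU(x_{j-1})\le\frac W{1-\lambda}. \tag{11}$$
If $I_j>0$, then $J_j=1$. Also $M_j^{3\alpha}\le M_j\le U(x_{j-1})+\xi_j$. So the first sum in (8) is at most $CW$, which proves the first bound.

Along run $r$, the $\Delta_j$ form an arithmetic progression with difference $2\kappa(z_r)$. Pair its first term with its last, its second with its second last, and so on. This shows that the sum of $|\Delta_j|$ over the run is at least
$$2\kappa(z_r)\lfloor N_r^2/4\rfloor\ge\kappa(z_r)(N_r^2-1)/2.$$
With (A3) and (11), we obtain
$$\sum_rN_r^2\kappa(z_r)\le2T+CW,\qquad\sum_r\kappa(z_r)^3\le CW.$$
By the Cauchy–Schwarz inequality,
$$\sum_j\kappa_j^2\le\sum_rN_r\kappa(z_r)^2\le C(T+W)^{1/2}W^{1/2}.$$
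Taking expectations and applying Cauchy–Schwarz again proves the second bound. ∎

The second lemma says that large improvements cannot be frequent, because $\Delta_j$ can climb back only slowly after each one.

**Lemma 2.** *We have $\mathbb E\sum_jI_j^{3/2}\le CA^{3/4}B^{1/4}$.*

*Proof.* We first show that, for both criteria,
$$\ell_j\le\Delta_{j-1}+2\kappa_j. \tag{12}$$
Let $G=2f_{j-1}-\kappa$. Then $\ell_j=G(s_j)+2\kappa_j$ and $G(x_{j-1})=\Delta_{j-1}$, so `LAST` gives equality in (12). Since $\|f_{j-1}-k_0(x_i,\cdot)\|^2_{\mathcal K_0}=a_{j-1}-G(x_i)$, the criterion `INFL` minimises $G$ over $x_1,\dots,x_{j-1}$. So (12) holds for it too.

Let $\Psi(t)=t|t|^{1/2}$, which has derivative $\frac32|t|^{1/2}$. For $t\in\mathbb R$ and $u\ge0$,
$$2^{-1/2}u^{3/2}\le\Psi(t+u)-\Psi(t)\le\tfrac32u\,(|t|+u)^{1/2},$$
the increment being smallest at $t=-u/2$. Together with (12), this gives
$$2^{-1/2}I_j^{3/2}\le\Psi(\ell_j)-\Psi(\Delta_j)\le\Psi(\Delta_{j-1})-\Psi(\Delta_j)+3\kappa_j\big(|\Delta_{j-1}|+2\kappa_j\big)^{1/2}.$$
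Sum over $j$ and apply Cauchy–Schwarz:
$$2^{-1/2}\sum_jI_j^{3/2}\le\kappa(x_1)^{3/2}+(\Delta_n^-)^{3/2}+3\Big(\sum_j\kappa_j^2\Big)^{1/2}\Big(T+2\sum_j\kappa_j\Big)^{1/2}. \tag{13}$$

The first term on the right is a constant. For the second, (7) gives $\Delta_n^-\le2|f_{n-1}(x_n)|\le2\sqrt{T\kappa(x_n)}$. By Hölder's inequality and (8),
$$\mathbb E(\Delta_n^-)^{3/2}\le C(\mathbb ET)^{3/4}\big(\mathbb E\kappa(x_n)^3\big)^{1/4}\le CA^{3/4}B^{1/4}.$$
For the third, $2\kappa_j\le1+\kappa_j^2$ and (8) give $\mathbb E[T+2\sum_j\kappa_j]\le CA$. Its expectation is therefore at most $C(AB)^{1/4}A^{1/2}=CA^{3/4}B^{1/4}$. ∎

*Proof of Theorem 3.* Let
$$H_j=\int(\ell_j-g_j)^+\,dP,$$
the mean improvement that one exact draw from $P$ would offer. Since $Y_{j,m_0}$ is a candidate, $(\ell_j-g_j(Y_{j,m_0}))^+\le I_j$. Hence (A2) gives
$$H_j\le c\,\mathbb E_j\Big[\big(\ell_j-g_j(Y_{j,m_0})\big)^+\max\{U(s_j),U(Y_{j,m_0})\}^\alpha\Big]\le c\,\mathbb E_j[I_jM_j^\alpha].$$
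By Hölder's inequality and Lemmas 1 and 2,
$$\sum_j\mathbb EH_j\le c\Big(\mathbb E\sum_jI_j^{3/2}\Big)^{2/3}\Big(\mathbb E\sum_jM_j^{3\alpha}\mathbb 1\{I_j>0\}\Big)^{1/3}\le C\sqrt{AB}. \tag{14}$$

By (7), $H_j\ge\ell_j-\bar\kappa\ge\Delta_j-\bar\kappa$, so $\Delta_j^+\le\bar\kappa+H_j$. Since $\sum_{j=1}^n\Delta_j=a_n\ge0$,
$$T\le2\sum_{j=1}^n\Delta_j^+\le2\kappa(x_1)+2n\bar\kappa+2\sum_jH_j.$$
Thus $A\le CB+C\sqrt{AB}$. As $A$ is finite, $A\le CB$. This proves the first bound in (6).

For the second bound, $\ell_j\ge\Delta_j$ gives
$$-2f_{j-1}=\kappa+(\ell_j-g_j)-\ell_j\le\kappa+(\ell_j-g_j)^++|\Delta_j|.$$
Since $f_{j-1}$ has mean zero,
$$\|f_{j-1}\|_{L^1(P)}=2\int f_{j-1}^-\,dP\le\bar\kappa+H_j+|\Delta_j|.$$
Sum over $j$, use (14) and $A\le CB$, and replace $n$ by $n+1$. ∎

### A.4 Proof of Theorem 4

Square-exponential Lyapunov functions for MALA appear in Chen et al. (2019) and in Durmus and Moulines (2022). The latter avoid inward convergence by bounding the acceptance ratio from below, for potentials that are strongly convex outside a ball. We follow that approach under the weaker condition (3).

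Put $K=(L+\mu)R_0$. Then (3) and the Lipschitz property give
$$\langle b(x)-b(y),x-y\rangle\le-\mu|x-y|^2+K|x-y|\qquad\text{for all }x,y. \tag{15}$$
Integrating along a ray gives $\log p(x)\le-\frac\mu2|x|^2+C(1+|x|)$. In particular, $p$ is bounded. Also $0<\gamma\le\mu^2/L^2\le1$.

Let $\phi(x)=x+\frac h2b(x)$ be the proposal mean and $q(x,y)$ the proposal density. By (15),
$$|\phi(x)-\phi(0)|^2\le(1-\gamma)|x|^2+hK|x|.$$
So, with $r=(1-\gamma/2)^{1/2}$, there is $K_1<\infty$ such that
$$|\phi(x)|^2\le r^2|x|^2+K_1^2. \tag{16}$$
We take $U(x)=e^{\theta|x|^2}$ with $\theta=\gamma^2/(32h)$, and $\lambda=\frac12$. Condition (A3) holds because $\kappa$ grows at most polynomially.

**Condition (A1).** Let $\omega=4/\gamma$, so that $2\omega\theta h=\gamma/4$, and let $Y\sim\mathcal N(\phi(x),hI)$. By (16) and $r^2\le(1-\gamma/4)^2$,
$$\mathbb E\,U(Y)^\omega=(1-\gamma/4)^{-d/2}\exp\Big(\frac{\omega\theta|\phi(x)|^2}{1-\gamma/4}\Big)\le Ce^{\omega(1-\gamma/4)\theta|x|^2}=CU(x)^{\omega-1}.$$
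For $u,v>0$ we have $(u-v)^+\le u^\omega v^{1-\omega}$. Hence $\mathbb E(U(Y)-\frac12U(x))^+\le C$ uniformly in $x$. On $\{y\ne x\}$, the measure $Q(x,\cdot)$ is dominated by the law of $Y$. This proves (A1).

**Acceptance probability.** Consider a proposal $y=\phi(x)+v$ with $|v|\le1$, and put $z=y-x$. Since $x-\phi(y)=-v-\frac h2(b(x)+b(y))$, expanding the squares gives
$$\log\frac{p(y)q(y,x)}{p(x)q(x,y)}=\Big[\log\frac{p(y)}{p(x)}-\langle b(y),z\rangle\Big]+\frac12\langle v,b(y)-b(x)\rangle-\frac h8|b(y)-b(x)|^2.$$
The bracket equals $\int_0^1\langle b(y-tz)-b(y),z\rangle\,dt$, which is at least $\frac\mu2|z|^2-K|z|$ by (15). So the logarithm of the acceptance ratio is at least
$$\frac\gamma{2h}|z|^2-\Big(K+\frac L2\Big)|z|,$$
and this is bounded below uniformly in $z$.

Consequently there is $q_0>0$ such that, from any $x$, the chain moves with probability at least $q_0$ to a new state of norm at most $r|x|+K_1+1$. Iterating, with $K_2=(K_1+1)/(1-r)$,
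$$Q^t\big(x,\{y:|y|\le r^t|x|+K_2\}\big)\ge q_0^t. \tag{17}$$

**Condition (A2).** Let $\zeta(x)=e^{-|x|^2/h}$. By (16), $|y-\phi(x)|^2\le2|x|^2+2|y|^2+2K_1^2$, so $q(x,y)\ge C^{-1}\zeta(x)\zeta(y)$. Since $p$ is bounded, there is $c_1>0$ with
$$Q(x,dy)\ge\min\Big\{\frac{q(x,y)}{p(y)},\frac{q(y,x)}{p(x)}\Big\}P(dy)\ge c_1\zeta(x)\zeta(y)\,P(dy). \tag{18}$$

We now add $t$ steps on each side of this one and use reversibility, as in the separation bounds of Aldous and Diaconis (1987). For a Borel set $S$,
$$Q^{2t+1}(x,S)\ge c_1\,Q^t\zeta(x)\int\zeta(y)Q^t(y,S)\,dP(y)=c_1\,Q^t\zeta(x)\int_SQ^t\zeta\,dP.$$
By (17), there is $c_2(t)>0$ with $Q^t\zeta(x)\ge c_2(t)\exp(-2r^{2t}|x|^2/h)$. Since $4/(h\theta)=128/\gamma^2$, it follows that
$$Q^{2t+1}(x,dy)\ge c_1c_2(t)^2\max\{U(x),U(y)\}^{-128r^{2t}/\gamma^2}P(dy).$$
Choose $t$ so that $2t+2=m_*(\varepsilon)$. Then $r^{2t}\le e^{-\gamma t/2}\le\varepsilon\gamma^2/384$, and (A2) holds with $\alpha=\varepsilon/3$.

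**Conclusion.** Parts (a) and (b) now follow from Theorem 3.

For (c), the chain moves with probability at least $q_0$, so (A1) gives $QU\le(1-q_0/2)U+C$. By (18), $Q$ is irreducible and aperiodic and bounded sets are small. The drift criterion shows that $Q$ is $U$-uniformly ergodic with some rate $\rho$.

The bound (10) uses only (A1) and holds for every criterion and all lengths. It gives $\mathbb EU(s_j)\le Cj\log j$. If $C_0\ge3/\log(1/\rho)$, the sum in (5) with $V=U$ is therefore bounded. ∎

### A.5 Proofs of Theorem 5 and Corollary 1

*Proof of Theorem 5.* For bounded measurable $u$, let $\Sigma u=\int k_0(y,\cdot)u(y)\,dP(y)$. This is a Bochner integral in $\mathcal K_0$, since $k_0$ is continuous and $\int\sqrt\kappa\,dP<\infty$. For $\varphi\in\mathcal K_0$,
$$\langle\varphi,\Sigma u\rangle_{\mathcal K_0}=\int\varphi u\,dP. \tag{19}$$
By (2), $\Sigma1=0$, so every $\varphi\in\mathcal K_0$ has mean zero. Hence $jD_{\mathcal F}(j)=\sup_{\varphi\in\mathcal F}|\langle\varphi,f_j\rangle_{\mathcal K_0}|$ for $\mathcal F\subset\mathcal K_0$. Also
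$$\mathbb E[D_{\mathcal F}(N)]\le\frac1{n^2}\sum_{j\le2n}\mathbb E[jD_{\mathcal F}(j)].$$
By (19), $jD_{\mathcal F_1}(j)=\|f_j\|_{L^1(P)}$. Part (a) follows from (6).

For (b), suppose that $\varphi\in\mathcal K_0$ is orthogonal to every $\Sigma u$. By (19), it vanishes $P$-almost everywhere. It is continuous and $p>0$, so $\varphi=0$. The range of $\Sigma$ is therefore dense in $\mathcal K_0$.

Fix $\delta>0$. Since $\mathcal F$ is totally bounded, there is $M<\infty$ such that each element of $\mathcal F$ lies within $\delta$ of $M\mathcal F_1$. Thus
$$jD_{\mathcal F}(j)\le M\|f_j\|_{L^1(P)}+\delta\sqrt{a_j}.$$
By (6), $\mathbb E[D_{\mathcal F}(N)]\le CM/n+C\delta/\sqrt n$, with $C$ independent of $\delta$. Multiply by $\sqrt n$, let $n\to\infty$, and then let $\delta\to0$. ∎

*Proof of Corollary 1.* Since $s>d/2+1$, the function $\Phi$ has bounded continuous derivatives up to order two. So $k_0$ is continuous and $\kappa$ grows at most polynomially. The Gaussian upper bound on $p$ in Appendix A.4 and integration by parts give (2). Theorems 4 and 5 therefore apply. The RKHS of the base kernel is $\mathcal K=\{wu:u\in H^s\}$, with $\|wu\|_{\mathcal K}$ equivalent to $\|u\|_{H^s}$.

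Let $\mathcal K'$ be the RKHS of an IMQ kernel, and let $\mathcal G$ be the unit ball of $(\mathcal K')^d$. The IMQ kernel is smooth and translation invariant. By the reproducing property, the elements of $\mathcal G$ and their derivatives up to order $s+1$ are uniformly bounded.

By the Arzelà–Ascoli theorem, every sequence in $\mathcal G$ has a subsequence $(v_i)$ that converges locally uniformly together with its derivatives up to order $s$. All derivatives of $1/w$ are $O(1/w)$, and $1/w\in L^2(\mathbb R^d)$. Dominated convergence then shows that $v_i/w$ converges in $(H^s)^d$. So $\mathcal G$ is relatively compact in $\mathcal K^d$.

The operator $\mathcal A:\mathcal K^d\to\mathcal K_0$ is bounded, so $\mathcal F=\mathcal A\mathcal G$ is relatively compact in $\mathcal K_0$. For this class, $D_{\mathcal F}$ is the IMQ KSD, and Theorem 5(b) gives the result. ∎
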